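\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Entropic Signature of Speciation\\ for Gaussian and Concentrated Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion model, uncertainty about the class of a sample is created over a limited range of noise levels. Handke et al.\ identified this range with the speciation window of statistical physics. We give a short proof of their result, based on the observation that the geometric mean of two posterior probabilities is at most $1/2$. For isotropic Gaussian mixtures, this bounds the entropy production from both sides at every time and in every dimension. For a fixed number of classes with means at distances of order $\sqrt d$, the bounds give an $O(1)$ window at $\frac12\log d$ under variance-preserving noise and a window of width $\sqrt d$ under variance-exploding noise. The same observation locates the peak for general classes, under variance-preserving noise and at times bounded away from zero. Here we assume either moment versions of the expansion used by Handke et al., or convex concentration of the classes with an extensive gap in means or covariances. An example shows that self-averaging of the likelihoods alone is not sufficient.
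\end{abstract}

\section{Introduction}

A diffusion model settles the class of its output long before it settles the details. This event is called speciation. For high-dimensional classes with well-separated means, it occurs near time $\frac12\log d$ of the variance-preserving (VP) process \cite{raya,biroli}. For classes with equal means and different covariances, Achilli et al.\ \cite{achilli} predict the time $\frac14\log d$.

Handke, Stan\v{c}evi\'c, Koulischer, Demeester and Ambrogioni \cite{handke} detect speciation through the entropy production, the time derivative of the entropy of the label given the noisy sample. Their main result is not stated as a numbered theorem. It says that for isotropic Gaussian mixtures the production concentrates in an $O(1)$ window around $\frac12\log d$ under VP noise, while under variance-exploding (VE-EDM) noise it spreads over the scale $\sqrt d$. Their proof computes the law of the posterior log-odds, applies a tail bound and a union bound, and treats three time regimes separately. In the critical regime it gives no lower bound. They then extend the conclusion to general classes by a formal large-time expansion.

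This paper makes three contributions. (i) We prove the Gaussian result in full, for arbitrary fixed priors and with a lower bound, from one two-line inequality (Lemma~\ref{lem:key} and Theorem~\ref{thm:main}). The proof uses no log-odds, no tail or union bounds, and no division into regimes. (ii) The same inequality proves the VP extension to general classes for $t\ge t_0>0$, under the order estimates of \cite{handke} stated as moment bounds. For convexly concentrated classes with an extensive gap in means or covariances, we prove all the needed estimates directly (Theorem~\ref{thm:general}). (iii) We show that the extension needs some such hypothesis, since it is false under self-averaging alone (Appendix~\ref{app:example}).

\section{Related Work}

\paragraph{Information theory}
Bounding error probabilities and conditional entropies by the Bhattacharyya coefficient is classical \cite{hellman,kolchinsky}. Lemma~\ref{lem:key} adapts the comparison between this coefficient and the asymptotic nearest-neighbor error \cite[Chapter~3]{dgl}. Our step is to weight that comparison by the score gap, so that it controls the \emph{derivative} of the entropy. The derivative formula, given in pairwise form in \cite{handke}, is a version of de Bruijn's identity and of the I-MMSE relation \cite{gsv}. Through that relation, the Gaussian problem is tied to the estimation of discrete inputs, whose exponential decay at high signal-to-noise ratio is well studied \cite{alvarado}. Our bound on posterior means in Appendix~\ref{app:conc} combines the standard sub-Gaussian change of measure, as in \cite{russo}, with the use of Jensen's inequality to control smoothed scores, as in \cite{pw}.

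\paragraph{Physics perspective}
The speciation times are due to \cite{biroli,achilli}, and their link with entropy production is due to \cite{handke}. Li and Chen \cite{lichen} locate critical windows rigorously through statistical distances between noised components. Liu et al.\ \cite{liu} bound the label entropy for sub-Gaussian classes with separated means. Middleton et al.\ \cite{middleton} study expected products of class posteriors and derive identities for their noise derivatives. Bounds on distances or entropies do not by themselves locate the peak of a derivative. We know of no other proof of the result of \cite{handke}.

\section{Preliminaries}

\subsection{Diffusion Models}

Let $Z\in\{1,\dots,K\}$, $K\ge2$, be a label with prior weights $w_k>0$. Let $X_0\in\mathbb R^d$ be a data point with finite moments of all orders. The forward process $\mathrm dX_t=(\alpha_t'/\alpha_t)X_t\dd t+g_t\dd W_t$ has marginals $X_t=\alpha_tX_0+\sigma_t\varepsilon$, where $\varepsilon\sim\cN(0,I_d)$ is independent of $(Z,X_0)$. We consider two schedules:
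\[
\text{VP: }\ \alpha_t=e^{-t},\ \sigma_t^2=1-e^{-2t},\ g_t^2=2;
\qquad
\text{VE-EDM: }\ \alpha_t=1,\ \sigma_t^2=t^2,\ g_t^2=2t.
\]
Write $p_k$ for the density of $X_t$ given $Z=k$, and $\E_k$ for expectation given $Z=k$. The mixture density is $p=\sum_kw_kp_k$, and the posteriors are $\gamma_k=w_kp_k/p$. Functions inside expectations are evaluated at $X_t$ unless stated otherwise.

In asymptotic statements $d\to\infty$, with $K$ and the weights fixed. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters, but not on $d$ or $t$.

\subsection{Information Theory}

The class-conditional entropy and the Bhattacharyya coefficient of two classes are
\[
H_t:=H(Z|X_t)=-\E\sum_k\gamma_k\log\gamma_k,
\qquad
\rho_{rs}(t):=\int\sqrt{p_rp_s}\dd x\le1.
\]
Jensen's inequality gives $-\sum_k\gamma_k\log\gamma_k\le2\log\sum_k\sqrt{\gamma_k}=\log\bigl(1+\sum_{r\ne s}\sqrt{\gamma_r\gamma_s}\bigr)$. Hence
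\begin{equation}\label{eq:start}
H_t\le\sum_{r\ne s}\sqrt{w_rw_s}\,\rho_{rs}(t).
\end{equation}
For fixed $d$ and $t\to\infty$, each class density of $X_t/\sigma_t$ converges pointwise, hence in $L^1$, to the standard Gaussian density. So $\E|\gamma_k-w_k|=w_k\|p_k-p\|_{L^1}\to0$, and
\begin{equation}\label{eq:end}
\rho_{rs}(t)\to1,\qquad H_t\to H(Z).
\end{equation}

\section{Theoretical Analysis}

We first bound the pairwise entropy production for arbitrary data. We then evaluate the bound for Gaussian mixtures and estimate it for general classes.

\subsection{Problem Setup: Entropy Production and Overlap}

For classes $r\ne s$, define the score gap and the pairwise production by
\[
G_{rs}:=\nabla\log(p_r/p_s),\qquad
\cE_{rs}(t):=\E_r\bigl[\gamma_s|G_{rs}|^2\bigr].
\]
Thus $w_r\cE_{rs}=\E[\gamma_r\gamma_s|G_{rs}|^2]$. When the pair is fixed, we drop its indices from $G$ and $\rho$ and set
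\[
J_n(t):=\int\sqrt{p_rp_s}\,|G|^n\dd x,\qquad\text{so that } J_0=\rho .
\]
One application of the chain rule (Appendix~\ref{app:identity}) gives, for $t>0$,
\begin{equation}\label{eq:identity}
H_t'=\frac{g_t^2}{4}\sum_{r\ne s}w_r\cE_{rs}(t),
\qquad
\rho'(t)=\frac{g_t^2}{8}J_2(t).
\end{equation}
The posteriors in $\cE_{rs}$ involve all $K$ classes through their denominator $p$. The following lemma cancels that denominator.

\begin{lemma}\label{lem:key}
For all $r\ne s$ and $t>0$,
\[
w_rw_s\,J_1^2\ \le\ w_r\cE_{rs}\ \le\ \tfrac12\sqrt{w_rw_s}\,J_2 .
\]
\end{lemma}

\begin{proof}
Let $U=\sqrt{\gamma_r\gamma_s}$. Then $U\le\frac12(\gamma_r+\gamma_s)\le\frac12$ and $pU=\sqrt{w_rw_sp_rp_s}$. The claim is therefore
\[
\bigl(\E[U|G|]\bigr)^2\le\E[U^2|G|^2]\le\tfrac12\E[U|G|^2].\qedhere
\]
\end{proof}

\subsection{Gaussian Mixtures}

Let class $k$ have law $\cN(\mu_k,\sigma_0^2I_d)$ with $\sigma_0>0$. As in \cite{handke}, put
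\[
v:=\alpha_t^2\sigma_0^2+\sigma_t^2,\qquad
\lambda_{rs}:=\alpha_t^2|\mu_r-\mu_s|^2/v .
\]

\begin{proposition}\label{prop:gauss}
For every dimension, every choice of means and weights, and every $t>0$,
\[
w_rw_s\,\lambda_{rs}e^{-\lambda_{rs}/4}
\ \le\ v\,w_r\cE_{rs}\ \le\
\tfrac12\sqrt{w_rw_s}\,\lambda_{rs}e^{-\lambda_{rs}/8}.
\]
\end{proposition}

\begin{proof}
The gap $G=\alpha_t(\mu_r-\mu_s)/v$ is constant in $x$, and $|G|^2=\lambda_{rs}/v$. Completing the square shows that $\sqrt{p_rp_s}$ is $e^{-\lambda_{rs}/8}$ times the density of $\cN(\alpha_t(\mu_r+\mu_s)/2,\,vI_d)$. Hence $J_n=(\lambda_{rs}/v)^{n/2}e^{-\lambda_{rs}/8}$. Apply Lemma~\ref{lem:key}.
\end{proof}

\subsection{Speciation Time and VP/VE-EDM Scaling}

The main result follows by substituting the two schedules.

\begin{theorem}\label{thm:main}
In the Gaussian mixture above, fix $K$, the weights and $\sigma_0$, and let $|\mu_r-\mu_s|^2\asymp d$ for all $r\ne s$. Under either schedule, $\int_0^\infty H_t'\dd t=H(Z)-o(1)$.
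\begin{enumerate}
\item[(a)] \emph{VP.} Let $t_*=\frac12\log d$ and $\ell=de^{-2t}$. For all $t>0$,
\begin{equation}\label{eq:vp}
c\,\ell e^{-C\ell}\ \le\ H_t'\ \le\ C\ell e^{-c\ell}\ \le\ Ce^{-2|t-t_*|}.
\end{equation}
Thus $H_t'\asymp1$ when $t=t_*+O(1)$, while $H_t'\to0$ at $t=ut_*$ for each fixed $u>0$ with $u\ne1$. The entropy produced outside $[t_*-M,t_*+M]$ is at most $Ce^{-2M}$. Every maximizer of $H_t'$ is $t_*+O(1)$.
\item[(b)] \emph{VE-EDM.} Let $u=t/\sqrt d$ and $\ell=(u^2+\sigma_0^2/d)^{-1}$. For all $t>0$,
\begin{equation}\label{eq:ve}
c\,u\ell^2e^{-C\ell}\ \le\ \sqrt d\,H_t'\ \le\ Cu\ell^2e^{-c\ell}\ \le\ C\min(u,u^{-3}).
\end{equation}
Thus every maximizer has $t\asymp\sqrt d$, and the entropy produced outside $[\sqrt d/M,M\sqrt d]$ is at most $C/M^2$ for $M\ge1$. The transition does not sharpen: each fixed interval $0<u_1<u<u_2$ carries entropy bounded away from zero, and each time interval of length $o(\sqrt d)$ carries $o(1)$.
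\end{enumerate}
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop:gauss} into \eqref{eq:identity}. For VP, $v$ lies between $\sigma_0^2$ and $1$, so $\lambda_{rs}\asymp\ell$ and $g_t^2/v\asymp1$. Together with $\ell e^{-c\ell}\le C\min(\ell,1/\ell)$, this gives \eqref{eq:vp}. For VE-EDM, $v=d/\ell$, so $\lambda_{rs}\asymp\ell$ and $\sqrt d\,g_t^2/v=2u\ell$. Together with $\ell^2e^{-c\ell}\le C\min(1,u^{-4})$, this gives \eqref{eq:ve}.

The stated consequences follow by comparing or integrating these bounds, using in (b) that $\ell\to u^{-2}$ locally uniformly. The total entropy comes from \eqref{eq:start} and \eqref{eq:end}, because $\rho_{rs}(0+)\le e^{-cd}$.
\end{proof}

\subsection{Extension to General Class Structure}\label{sec:general}

We now use the VP schedule with arbitrary classes, of means $\mu_k$ and covariances $\Sigma_k$. Fix a pair $r\ne s$ and let
\[
A:=|\mu_r-\mu_s|^2,\qquad B:=\|\Sigma_r-\Sigma_s\|_F^2,\qquad \Lambda:=\log(p_r/p_s).
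\]
The control parameter in \cite{handke} is $\lambda=Ae^{-2t}$ if $A>0$, and $\lambda=Be^{-4t}$ otherwise. The claim is that, at large times, $\cE_{rs}$ vanishes on both sides of the window $\lambda\asymp1$ and peaks inside it. To cover both cases, take $a,b\ge0$ depending on $d$ with $a+b\to\infty$, and set
\[
\lambda(t):=ae^{-2t}+be^{-4t},\qquad
t_{rs}:=\max\bigl(\tfrac12\log a,\tfrac14\log b\bigr),
\]
where $\log0=-\infty$. Fix $t_0>0$. Either of the following hypotheses suffices.

\paragraph{(I) Expansion bounds}
For $t\ge t_0$, we have $\E_r|G|^4+\E_s|G|^4\le C\lambda^2$. If also $\lambda\ge1$, then $\E_r\Lambda\ge c\lambda$ and $(\E_r|\Lambda-\E_r\Lambda|^{16})^{1/16}\le C\sqrt\lambda$.

\paragraph{(II) Concentrated classes}
We have $(a,b)=(A,B)$ and $A+B\ge\kappa d$ for a fixed $\kappa>0$. Moreover, for a fixed $L\ge1$ and $k\in\{r,s\}$,
\begin{equation}\label{eq:conc}
\E_ke^{\theta(f(X_0)-\E_kf(X_0))}\le e^{L\theta^2/2}
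\quad\text{for all }\theta\in\mathbb R\text{ and all convex $1$-Lipschitz }f.
\end{equation}

With $(a,b)=(A,0)$ or $(0,B)$, hypothesis (I) consists of the three order estimates that \cite{handke} takes from the expansion in \cite{achilli}. The choice of moments is ours.

Hypothesis (II) concerns only the clean data and assumes no expansion. Gaussians with $\Sigma_k\preceq LI_d$ satisfy \eqref{eq:conc} \cite[Theorem~5.5]{blm}. So do product measures and uniformly contracting Markov chains with coordinates in $[-1,1]$, because their convex $1$-Lipschitz functions have dimension-free sub-Gaussian tails \cite{talagrand,samson}. In particular, (II) covers the Gaussian examples of \cite{achilli} and free-boundary Ising chains at distinct fixed temperatures. For the latter, $A=0$ and $B\ge2(d-1)(\tanh\beta_r-\tanh\beta_s)^2$.

Under (II) we have $B\le L^2d$. So for large $d$, $t_{rs}=\frac12\log A$ if $A\asymp d$, and $t_{rs}=\frac14\log B$ if $A=0$. These are the predicted speciation times.

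\begin{theorem}\label{thm:general}
Under the VP schedule, assume (I) or (II). Then for large $d$,
\[
\cE_{rs}(t)\le Ce^{-2|t-t_{rs}|}\quad\text{for all }t\ge t_0,
\qquad
\sup_{t\ge t_0}\cE_{rs}(t)\ge c .
\]
In particular, every maximizer of $\cE_{rs}$ on $[t_0,\infty)$ is $t_{rs}+O(1)$.
\end{theorem}

\begin{proof}
Each hypothesis gives, for $t\ge t_0$,
\begin{equation}\label{eq:two}
J_4\le C\lambda^2,\qquad\rho\le C\lambda^{-4}.
\end{equation}
For (II), this is proved in Appendix~\ref{app:conc}. For (I), the first bound follows from $\sqrt{p_rp_s}\le\frac12(p_r+p_s)$, and the second is trivial when $\lambda<1$. When $\lambda\ge1$, Cauchy--Schwarz with $\E_re^{-\Lambda}=1$, followed by Markov's inequality, gives
\[
\rho=\E_re^{-\Lambda/2}\le e^{-c\lambda/4}+\mathbb P_r(\Lambda<c\lambda/2)^{1/2}\le C\lambda^{-4}.
\]

\emph{Upper bound.} Since $1\le\lambda(t_{rs})\le2$, we have $\lambda\le2e^{-2|t-t_{rs}|}$ after $t_{rs}$ and $\lambda\ge e^{2|t-t_{rs}|}$ before it. By Cauchy--Schwarz, \eqref{eq:two} and $\rho\le1$,
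\begin{equation}\label{eq:J2}
J_2\le\sqrt{\rho J_4}\le C\min(\lambda,1/\lambda)\le Ce^{-2|t-t_{rs}|}.
\end{equation}

\emph{Lower bound.} By \eqref{eq:end}, \eqref{eq:identity} and \eqref{eq:two}, $\int_{t_0}^\infty J_2\dd t=4(1-\rho(t_0))\ge3$ for large $d$. By \eqref{eq:J2}, there is a constant $M$ such that times with $|t-t_{rs}|>M$ contribute at most $1$. So $J_2(t_1)\ge1/M$ for some $t_1\ge t_0$ within $M$ of $t_{rs}$. At that time $\lambda\le2e^{4M}$, and H\"older's inequality gives
\begin{equation}\label{eq:J1}
J_1(t_1)^2\ge J_2(t_1)^3/J_4(t_1)\ge c .
\end{equation}
Lemma~\ref{lem:key} turns \eqref{eq:J2} and \eqref{eq:J1} into the two claims.
\end{proof}

\subsection{Partitioned Class-conditional Entropy}

Let $S_0,S_1$ be disjoint nonempty sets of classes. Restrict the mixture to $S_0\cup S_1$, with any fixed positive weights, and let $Y=i$ when $Z\in S_i$. This covers both the natural and the balanced priors of \cite{handke}.

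\begin{corollary}
Under the VP schedule, suppose that each pair $(r,s)\in S_0\times S_1$ satisfies (I) or (II). Then for $t\ge t_0$ and large $d$,
\[
\partial_tH(Y|X_t)\le C\sum_{r\in S_0,\,s\in S_1}e^{-2|t-t_{rs}|},
\qquad
\int_{t_0}^\infty\partial_tH(Y|X_t)\dd t=H(Y)-o(1).
\]
Every maximizer on $[t_0,\infty)$ lies within $O(1)$ of one of these times $t_{rs}$. If all pairs of classes satisfy (I) or (II), the same statements hold for $Z$, with the sum over all pairs.
\end{corollary}

\begin{proof}
Let $\Gamma_i=\sum_{k\in S_i}\gamma_k$, and let sums over $(r,s)$ range over $S_0\times S_1$. The score gap between the two sides is the average of the $G_{rs}$ with weights $\gamma_r\gamma_s/(\Gamma_0\Gamma_1)$. So \eqref{eq:identity}, applied to $Y$, and Jensen's inequality give $\partial_tH(Y|X_t)\le\sum w_r\cE_{rs}$. Theorem~\ref{thm:general} now gives the first claim.

By \eqref{eq:start} and \eqref{eq:two}, $H(Y|X_{t_0})\le2\E\sqrt{\Gamma_0\Gamma_1}\le\sum\rho_{rs}(t_0)\to0$. With \eqref{eq:end}, this gives the integral. Boundedly many windows of bounded length therefore carry half of the entropy. Hence the supremum is at least $c$, and the first claim locates the maximizers. For $Z$, apply \eqref{eq:start}--\eqref{eq:identity} directly.
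\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} needs nothing beyond the assumptions of \cite{handke}. Theorem~\ref{thm:general} assumes (I) or (II), whereas \cite{handke} presents the extension for pure density decompositions and takes the expansion as valid. We do not prove it for all such decompositions, because Appendix~\ref{app:example} shows that it is false in that generality. Like the large-time argument of \cite{handke}, Theorem~\ref{thm:general} says nothing about $t\to0$. Classes that agree in their first two moments fall outside (II), and finding conditions on the data for that case is a natural next step. We do not address the experiments of \cite{handke} on trained models and guidance.

\section{Conclusion}

The entropy production of a pair of classes is bounded from both sides by overlap integrals that involve only those two classes. For isotropic Gaussians these integrals are explicit, and the VP and VE-EDM windows follow by substitution. Under (I) or (II), Cauchy--Schwarz and H\"older's inequality take the place of the explicit formula.

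\appendix

\section{Derivations}

\subsection{Entropy and Overlap Production}\label{app:identity}

We prove \eqref{eq:identity}. With $F(x)=(\alpha_t'/\alpha_t)x$, each $u_k=w_kp_k$ solves the Fokker--Planck equation $\partial_tu_k=-\nabla\cdot(Fu_k)+\frac12g_t^2\Delta u_k$. Let $\Phi$ be smooth on $(0,\infty)^K$ and homogeneous of degree one. The chain rule and Euler's relation $\sum_ku_k\partial_k\Phi=\Phi$ give
\[
\partial_t\Phi(u)=-\nabla\cdot\bigl(F\Phi(u)\bigr)+\tfrac12g_t^2\Delta\bigl(\Phi(u)\bigr)+\tfrac12g_t^2Q,
\qquad
Q:=-\sum_{k,l}\partial_k\partial_l\Phi(u)\,\nabla u_k\cdot\nabla u_l .
\]
The first two terms integrate to zero, so $\partial_t\int\Phi(u)\dd x=\frac12g_t^2\int Q\dd x$.

For $\Phi(u)=p\log p-\sum_ku_k\log u_k$, where $p=\sum_ku_k$, the integral of $\Phi(u)$ is $H_t$ and
\[
Q=\sum_k\frac{|\nabla u_k|^2}{u_k}-\frac{|\nabla p|^2}{p}
=\frac p2\sum_{r\ne s}\gamma_r\gamma_s|G_{rs}|^2 .
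\]
The last step writes the variance of $\nabla\log p_k$ under the weights $\gamma_k$ as half the mean squared difference of two independent copies. For $\Phi(u)=\sqrt{u_ru_s/(w_rw_s)}$, the integral is $\rho$ and $Q=\frac14\sqrt{p_rp_s}\,|G|^2$. These are the two identities.

To justify the integrations, fix $d$ and a compact interval of positive times. Each derivative of $p_k$, divided by $p_k$, is a posterior expectation of a polynomial in $x$ and $x-\alpha_tX_0$. The Gaussian likelihood decreases in $|x-\alpha_tX_0|$, so the posterior moments of this distance are at most its prior moments. These ratios therefore grow at most polynomially in $x$. So does $|\log p_k|$, by Jensen's inequality. Finally, $p_k$ decays faster than any power of $|x|$, because $X_0$ has all moments. For both choices of $\Phi$, then, $\Phi(u)$ and its derivatives decay faster than any power.

\subsection{Concentrated Classes}\label{app:conc}

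We prove \eqref{eq:two} under (II). Write $\alpha=\alpha_t$ and $\sigma=\sigma_t$, so that $\alpha^2+\sigma^2=1$, $\sigma\ge c$ and $\lambda=\alpha^2A+\alpha^4B$.

The only external result used is Gaussian concentration: $\cN(0,I_d)$ satisfies \eqref{eq:conc} with $L=1$ \cite[Theorem~5.5]{blm}. Apply it conditionally on $X_0$, and then apply \eqref{eq:conc} to the convex $\alpha$-Lipschitz function $x\mapsto\E f(\alpha x+\sigma\varepsilon)$. This shows that $X_t$ also satisfies \eqref{eq:conc}, with constant $\sigma^2+\alpha^2L\le L$.

The bound \eqref{eq:conc} implies that $f$ has variance at most $L$ and a bounded fourth central moment. Taking $f$ linear gives $\Sigma_k\preceq LI_d$. With $z_k(x):=x-\alpha\mu_k$, it follows that $\E_k|z_k|^2\le Ld$. Taking $f=|z_k|$ then gives $\E_k|z_k|^4\le Cd^2$.

\paragraph{The score gap}
Fix $x$ and $k\in\{r,s\}$. Let $\xi=X_0-\mu_k$, $h=\alpha z_k/\sigma^2$ and $\eta=\alpha^2/\sigma^2$. In class $k$, the posterior of $\xi$ given $X_t=x$ is its prior tilted by $\exp(h\cdot\xi-\eta|\xi|^2/2)$. Let $m_k$ be the posterior mean. For $\theta\in\mathbb R^d$,
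\[
e^{\theta\cdot m_k}
\le\frac{\E_ke^{(\theta+h)\cdot\xi-\eta|\xi|^2/2}}{\E_ke^{h\cdot\xi-\eta|\xi|^2/2}}
\le\exp\bigl(L|\theta|^2+L|h|^2+\eta Ld/2\bigr).
\]
The first step is Jensen's inequality. The second uses \eqref{eq:conc} in the numerator and Jensen's inequality in the denominator. Choosing $\theta=m_k/(2L)$ gives
\[
|m_k|^2\le4L^2|h|^2+2L^2\eta d\le C\alpha^2(d+|z_k|^2).
\]
Now $\nabla\log p_k=(\alpha m_k-z_k)/\sigma^2$ and $|z_r-z_s|^2=\alpha^2A$. So for either choice of $k$,
\[
|G|^2\le C\alpha^2A+C\alpha^4(d+|z_k|^2).
\]
Since $\kappa\alpha^4d\le\lambda$, we obtain $J_4\le\frac12(\E_r|G|^4+\E_s|G|^4)\le C\lambda^2$.

\paragraph{The overlap}
Let $f$ be convex and $1$-Lipschitz, and put $D=\E_rf-\E_sf$. Cauchy--Schwarz and \eqref{eq:conc} for $X_t$, with $\theta=D/(2L)$, give
\[
\rho\le\bigl(\E_re^{-\theta f}\,\E_se^{\theta f}\bigr)^{1/2}\le e^{-\theta D/2+L\theta^2/2}=e^{-D^2/(8L)}.
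\]
It suffices to find $f$ with $D^2\ge c\lambda-L$, since then $\rho\le Ce^{-c\lambda}\le C\lambda^{-4}$. If $\alpha^2A\ge\alpha^4B$, the coordinate along $\mu_r-\mu_s$ has $D^2=\alpha^2A\ge\lambda/2$.

Otherwise $\alpha^4B\ge\lambda/2$ and $A\le B$, so $B\ge\kappa d/2$. The eigenvalues of $\Sigma_r-\Sigma_s$ lie in $[-L,L]$. Hence $B\le L^2d$, and their absolute values sum to at least $B/L$. After exchanging $r$ and $s$ if necessary, the positive ones sum to at least $B/(2L)$. Let $\Pi$ be the orthogonal projection onto the span of their eigenvectors. Take $f=|\Pi z_s|$ and $q_k=\E_kf^2$. Then
\[
q_r-q_s=\alpha^2\operatorname{tr}\bigl(\Pi(\Sigma_r-\Sigma_s)\bigr)+\alpha^2|\Pi(\mu_r-\mu_s)|^2\ge\frac{\alpha^2B}{2L},
\qquad q_s\le q_r\le Ld+A\le Cd .
\]
The variance bound gives $\E_rf\ge\sqrt{q_r}-\sqrt L$, while $\E_sf\le\sqrt{q_s}$. Therefore
\[
D+\sqrt L\ge\frac{q_r-q_s}{\sqrt{q_r}+\sqrt{q_s}}\ge\frac{c\,\alpha^2B}{\sqrt d}\ge c\sqrt\lambda .
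\]
Since $(D+\sqrt L)^2\le2D^2+2L$, this gives $D^2\ge c\lambda-L$. \qed

\section{Self-averaging Alone Does Not Locate the Peak}\label{app:example}

A pure density decomposition \cite{achilli,handke} is defined by two conditions. The label must be identifiable with high probability after a small fixed amount of noise, and each $d^{-1}\log p_s$ must concentrate under each class. We give such a decomposition with $A\asymp d$ whose VP production peaks on $[t_0,\infty)$ at $\frac14\log d+O(1)$, although $\frac12\log A=\frac12\log d+O(1)$. Its classes are bimodal. The discussion in \cite{achilli} is aimed at indecomposable classes, but the two conditions do not enforce this.

Fix $0<\delta\le\frac14$. Take two equiprobable classes and $X_0=(V,R)\in\mathbb R\times\mathbb R^{d-1}$, with $V$ and $R$ independent given the class:
\begin{align*}
\text{class 1:}\quad &V\sim(\tfrac12+\delta)\cN(\sqrt d,1)+(\tfrac12-\delta)\cN(-\sqrt d,1), & R&\sim\cN(0,I_{d-1}),\\
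\text{class 2:}\quad &V\sim(\tfrac12-\delta)\cN(\sqrt d,1)+(\tfrac12+\delta)\cN(-\sqrt d,1), & R&\sim\cN(0,2I_{d-1}).
\end{align*}
Then $A=16\delta^2d$. The norm of the second block identifies the class with high probability at any fixed noise level. At each fixed time, the first block contributes $O_{\mathbb P}(1)$ to each log-likelihood, and the second contributes a constant multiple of $d$ plus $O_{\mathbb P}(\sqrt d)$. So both conditions hold.

We use superscripts for quantities computed from one block. Let $m=e^{-t}\sqrt d$, and let $\varphi$ be the standard normal density. At time $t$, the first block has class densities $q(x)(1\pm2\delta\tanh mx)$, where $q(x)=\varphi(x)e^{-m^2/2}\cosh mx$ is a probability density. Their geometric mean lies between $q/2$ and $q$, and $|G^V|\le6\delta m/\cosh^2mx$. Hence
\[
\rho^V\ge\tfrac12,\qquad J_2^V\le36\delta^2m^2e^{-m^2/2}\le36\delta^2 .
\]
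By independence, $|G|^2=|G^V|^2+|G^R|^2$. So $J_1\ge\frac12J_1^R$ and $J_2\le36\delta^2+J_2^R$.

The second block satisfies (II) with $A=0$ and $B=d-1$. Apply \eqref{eq:J2} and \eqref{eq:J1} to that block, and Lemma~\ref{lem:key} to the whole mixture. With constants independent of $\delta$,
\[
\sup_{t\ge t_0}\cE_{12}(t)\ge c,
\qquad
\cE_{12}(t)\le18\delta^2+Ce^{-2|t-\frac14\log d|}\quad(t\ge t_0).
\]
Choose $\delta$ so that $18\delta^2\le c/2$. Then every maximizer of $\cE_{12}$ on $[t_0,\infty)$ is $\frac14\log d+O(1)$. \qed

\end{document}
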